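# A Separation between First-Order and Second-Order Differential Equation Systems for Monotone Variational Inequalities with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a second-order differential equation system can solve monotone variational inequalities more cheaply than every first-order system. Here a first-order system is one whose velocity is a linear combination of $k$ successively computed values of the mapping, so it has no anchor term and no resolvent. Its coefficients may be adaptive, time-dependent, discontinuous, and unbounded. Let $L$ be the Lipschitz constant, $D$ the initial distance to a solution, $\varepsilon$ the required residual, and $R=LD/\varepsilon$. For $R\ge40k^{5/2}$ we construct one linear monotone problem on which every such system needs a trajectory of length at least $DR/(300k^3)$. If its right-hand side is Lipschitz continuous, the time integral of the Lipschitz constant must be at least $R^2/(800k^5)$. Both orders in $R$ are attained. In contrast, a second-order system solves every monotone problem with locally Lipschitz data and a Karush–Kuhn–Tucker point with length $O(D\sqrt{\ln R})$ and integral $O(R)$. We also prove that autonomous, continuous, similarity-invariant one-step iterations cannot improve on the rate $N^{-1/2}$, and we give analogous bounds for convex minimization.

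## 1. Introduction

The subject of this paper is the problem of finding $x^*\in K=\{x\in\Omega\mid g(x)\le0\}$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\qquad\forall y\in K.\tag{1}$$
Here $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex, $F:\mathbb R^n\to\mathbb R^n$ is monotone, and $g:\mathbb R^n\to\mathbb R^m$ has convex differentiable components. Facchinei and Pang [1] describe the theory and applications of (1).

Differential equation methods for constrained problems go back to Arrow and Hurwicz [2]. Antipin [3, 4] developed second-order systems and systems with a controlled process, in which the mapping is evaluated at a predicted point. Wang and Wang [5] treated (1) by a first-order system with such a process. Wang, Chen, and Sun [6] added inertia and studied the accumulation points of the resulting second-order system. In their experiments, however, the smallest inertia and damping parameters gave the fastest convergence. This leaves a basic question. Does the second order bring anything that a sufficiently clever first-order system could not?

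Time alone cannot decide the question, because every system can be sped up by a change of time. We use two costs that are invariant under such changes.

- The first is the **length** of the trajectory, which is the natural cost of analog computation [7] and has been studied for gradient flows in [8].
- The second is the **Lipschitz integral** $\int\Lambda(t)\,dt$, where $\Lambda(t)$ is the Lipschitz constant of the right-hand side. It counts the steps of an integrator that uses step size $1/\Lambda$.

Let $L$ be the Lipschitz constant of the mapping, $D$ the initial distance to a solution, and $R=LD/\varepsilon$. We obtain the following worst-case costs of reaching residual $\varepsilon$.

| System | Length | Lipschitz integral |
|---|---|---|
| Any first-order system with $k$ evaluations, for $R\ge40k^{5/2}$ (Theorem 2) | $\ge DR/(300k^3)$ | $\ge R^2/(800k^5)$ |
| First-order extragradient system (Remark 2) | $\le3DR$ | $\le3R^2$ |
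| Second-order system (7), one evaluation (Theorem 1) | $\le D(1+6\sqrt{\ln 16R})$ | $\le80R$ |

The first row is the main result. It assumes only that the velocity lies in the span of the $k$ computed values (Definition 1). The coefficients may even be chosen with full knowledge of the solution. Thus no feedback gain, normalization, line search, or fixed number of prediction steps can replace the second order. On one problem in a Hilbert space, the difference is between infinite and finite length (Example 2).

The closest earlier lower bound is due to Golowich, Pattathil, Daskalakis, and Ozdaglar [9]. They proved that one-step linear iterations with *fixed* coefficients cannot improve on the rate $N^{-1/2}$, using the framework of Arjevani, Shalev-Shwartz, and Shamir [10]. We share with these works the use of polynomial inequalities on the spectrum. Their argument chooses the spectrum after the coefficients, which is impossible when the coefficients react to the problem.

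We overcome this in two ways. For differential equations, the *logarithm* of the solution operator remains a polynomial of degree $k$ under any feedback, and its real part forces its imaginary part to be large. For iterations, we find a stationary direction by solving an auxiliary variational inequality (Theorem 3). Such directions are classical for exact line search [11, 12]. Ma and Chen [13] recently obtained a lower bound for gradient descent with predetermined step sizes, a class not covered by our Theorem 3.

On the positive side, the residual rate $O(1/t)$ is known for anchored systems [14] and for second-order systems containing the time derivative of the mapping [15]. An anchor $z-z_0$ uses a second stored vector, and eliminating it gives a second-order equation. Our system (7) follows the averaging idea of Attouch, Boţ, and Nguyen [16]. We do not claim its rate as new; what we need from it is the length estimate.

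Section 2 reformulates (1), defines first-order systems, and proves a polynomial inequality. Section 3 treats the second-order system, Section 4 contains the lower bounds, and Section 5 gives two examples.

## 2. Preliminaries

Let $\Pi_\Omega$ and $\Pi_+$ be the projections onto $\Omega$ and $\mathbb R^m_+$, and let $\mathcal Jg$ be the Jacobian of $g$. For $z=(x,u,v)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$, put
$$\hat u=\Pi_+(u+g(x)),\qquad \hat v=x+v-\Pi_\Omega(x+v),$$
$$T(z)=\big(F(x)+\mathcal Jg(x)^{T}\hat u+\hat v,\ \ u-\hat u,\ \ v-\hat v\big).\tag{2}$$
This is the usual augmented Lagrangian mapping. When there are no constraints, we omit $u$ and $v$, so that $T=F$.

**Lemma 1.** *Suppose that $F$ and $\mathcal Jg$ are locally Lipschitz continuous. Then $T$ is monotone and locally Lipschitz continuous. Its zeros are the Karush–Kuhn–Tucker (KKT) points of (1), and their $x$-components solve (1). Moreover, $\|\Pi_+g(x)\|$ and $\operatorname{dist}(x,\Omega)$ are at most $\|T(z)\|$.*

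*Proof.* The function $\mathcal L=\frac12(\|\hat u\|^2+\|\hat v\|^2-\|u\|^2-\|v\|^2)$ is convex in $x$. It is concave in $(u,v)$, because $\hat u$ and $\hat v$ are nonexpansive in these variables. Hence $T=(F+\nabla_x\mathcal L,-\nabla_u\mathcal L,-\nabla_v\mathcal L)$ is monotone. Local Lipschitz continuity is clear from (2).

The equation $u=\hat u$ means that $u\ge0$, $g(x)\le0$, and $\langle u,g(x)\rangle=0$. The equation $v=\hat v$ means that $x\in\Omega$ and $v$ is normal to $\Omega$ at $x$. Together with the first component of $T(z)=0$, these are the KKT conditions, which imply (1) by convexity. The last assertion follows from $g(x)\le\hat u-u$ and $x-\Pi_\Omega(x+v)=\hat v-v$. □

**Definition 1.** A *controlled process with $k$ evaluations* at $z$ is a list of points
$$y_1=z,\qquad y_i\in z+\operatorname{span}\{T(y_1),\dots,T(y_{i-1})\},\quad i=2,\dots,k.$$
Let $\mathcal K_k(z)$ be the union of the spaces $\operatorname{span}\{T(y_1),\dots,T(y_k)\}$ over all such processes. A locally absolutely continuous curve is a *first-order trajectory with $k$ evaluations* if
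$$\dot z(t)\in\mathcal K_k(z(t))\quad\text{for almost every }t.\tag{3}$$

**Remark 1.** Without constraints, the system of [5] is $\dot x=-\alpha F(x-\alpha F(x))$, which satisfies (3) with $k=2$. So do its normalized and time-rescaled versions.

More generally, consider a rule that uses $k$ values of $T$, remembers no vector other than $z$, and commutes with Euclidean motions. Reflect $T$ in a hyperplane containing $z$ and parallel to the values received so far. This changes none of these values, so the next point and the final velocity must respect the reflection. Hence the rule satisfies (3). Anchor terms, exact resolvents, and Newton directions are outside Definition 1.

We now fix
$$\varphi_l=\frac{(2l-1)\pi}{2k},\qquad\gamma_l=\frac1{k^2(1-\cos\varphi_l)},\qquad l=1,\dots,k.$$
The numbers $\cos\varphi_l$ are the zeros of the Chebyshev polynomial $T_k$. Since $T_k'(1)/T_k(1)=k^2$, we have $\sum_l\gamma_l=1$.

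Let $\mathcal P$ be the space of real polynomials $Q$ of degree at most $k$ with $Q(1)=0$. The map $Q\mapsto\rho(\varphi)=\operatorname{Re}Q(e^{i\varphi})$ is a bijection from $\mathcal P$ onto the even real trigonometric polynomials of degree at most $k$ that vanish at $0$. We write
$$b(\rho)=\sum_l\gamma_l|\rho(\varphi_l)|,\qquad M(\rho)=\sum_l\gamma_l\,\rho(\varphi_l).$$

**Lemma 2.** *For $Q\in\mathcal P$ and $0\le\psi\le\pi$,*
$$|\rho(\psi)|\le k^2\psi^2\,b(\rho),\tag{4}$$
$$\big|\operatorname{Im}Q(e^{i\psi})+kM(\rho)\sin\psi\big|\le\tfrac12k^3\psi^3\,b(\rho).\tag{5}$$

*Proof.* Write $\rho(\varphi)=(1-\cos\varphi)P(\varphi)$ with $P(\varphi)=\sum_{j=0}^{k-1}p_j\cos j\varphi$. Discrete orthogonality at the nodes $\varphi_l$ gives
$$p_0=\frac1k\sum_lP(\varphi_l)=kM(\rho),\qquad |p_j|\le\frac2k\sum_l|P(\varphi_l)|=2k\,b(\rho).$$
Therefore $|P|\le2k^2b(\rho)$, and (4) follows from $1-\cos\psi\le\psi^2/2$.

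The function
$$\Big(1-\frac{w+w^{-1}}2\Big)\sum_{j=0}^{k-1}p_jw^j+\frac{p_0}2(w^{-1}-w)$$
belongs to $\mathcal P$, and its real part on the unit circle is $\rho$. Hence it equals $Q(w)$, and
$$\operatorname{Im}Q(e^{i\psi})=(1-\cos\psi)\sum_jp_j\sin j\psi-p_0\sin\psi.\tag{6}$$
The sum in (6) has modulus at most $2k\,b(\rho)\,\psi\sum_{j<k}j\le k^3\psi\,b(\rho)$. This gives (5). □

## 3. Second-Order Differential Equation System

Put $s=t+1/L$. We consider the system
$$\frac s2\,\ddot z+\frac52\,\dot z+T(\bar z)=0,\qquad\bar z=z+\frac s2\,\dot z,\qquad z(0)=z_0,\quad\dot z(0)=0.\tag{7}$$
It differs from the system of [6] in that the mass grows with time and the prediction $\bar z$ is formed from the velocity. With $e=\bar z-z$, system (7) is equivalent to
$$\dot z=\frac2s\,e,\qquad\dot{\bar z}=-T(\bar z)-\frac2s\,e,\qquad z(0)=\bar z(0)=z_0.\tag{8}$$

**Theorem 1.** *Let $T$ be monotone and locally Lipschitz continuous, for instance the mapping (2). Suppose that $T(z^*)=0$, that $\|z_0-z^*\|\le D$, and that $T$ is $L$-Lipschitz on the ball $B(z^*,2D)$. Then (8) has a global solution, $z$ and $\bar z$ converge to the same zero of $T$, and*
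$$\|T(\bar z(t))\|\le\frac{16D}{s},\qquad\int_0^t\big(\|\dot z\|+\|\dot{\bar z}\|\big)\,dt'\le D\Big(1+6\sqrt{\ln(Ls)}\Big).\tag{9}$$
*The trajectory $\bar z$ stays in $B(z^*,2D)$, where the right-hand side of (8) is $5L$-Lipschitz.*

For $R\ge1$, taking $Ls=16R$ gives the last row of the table.

*Proof.* Let $E=\|z-z^*\|^2+\|\bar z-z^*\|^2$. Monotonicity gives $\dot E\le-4\|e\|^2/s$. Hence the solution is global, and
$$E\le2D^2,\qquad\|e\|\le2D,\qquad\int_0^\infty\frac{\|e\|^2}s\,dt\le\frac{D^2}2.\tag{10}$$
In particular, $\bar z\in B(z^*,2D)$. The Lipschitz constant of (8) there is at most $L+4/s\le5L$.

The function $p=\dot{\bar z}$ is locally Lipschitz continuous, and $\dot e=p-2e/s$. Thus, almost everywhere,
$$\dot p=-\frac d{dt}T(\bar z)-\frac2s\,p+\frac6{s^2}\,e.$$
By monotonicity, $\langle\frac d{dt}T(\bar z),p\rangle\ge0$, so $\frac d{dt}(s^2\|p\|)\le6\|e\|$. Since $\|p(0)\|\le LD$, we obtain
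$$s^2\|p(t)\|\le\frac DL+6\int_0^t\|e\|\,dt'.\tag{11}$$
By (10), $\|p\|\le12D/s$. The first estimate in (9) now follows from $T(\bar z)=-p-2e/s$.

Divide (11) by $s^2$, integrate, and exchange the order of integration. Adding $\|\dot z\|=2\|e\|/s$, we get
$$\int_0^t\big(\|\dot z\|+\|\dot{\bar z}\|\big)\,dt'\le D+8\int_0^t\frac{\|e\|}{s}\,dt'.\tag{12}$$
By the Cauchy–Schwarz inequality and (10), the last integral is at most $D\sqrt{\ln(Ls)/2}$. This proves the second estimate in (9).

Finally, $\|\dot e\|\le16D/s$. As a function of $\ln s$, the vector $e$ is therefore Lipschitz continuous and square integrable, so $e\to0$. Let $z^\circ$ be an accumulation point of $\bar z$. By (9), it is a zero of $T$. The function $E$ formed with $z^\circ$ is nonincreasing and tends to zero along a sequence. Hence $z$ and $\bar z$ converge to $z^\circ$. □

**Remark 2.** Under the same assumptions, consider the first-order system $\dot z=-T(y)$ with $y=z-T(z)/(2L)$. On $B(z^*,D)$ its right-hand side is $\frac32L$-Lipschitz, and $\|T(y)-T(z)\|\le\frac12\|T(z)\|$. Therefore
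$$\frac12\frac d{dt}\|z-z^*\|^2\le-\frac1{2L}\langle T(y),T(z)\rangle\le-\frac1{4L}\|T(z)\|^2,$$
and $\int_0^\infty\|T(z)\|^2dt\le2LD^2$. The residual thus reaches $\varepsilon$ by the time $2LD^2/\varepsilon^2$. Until then $\|\dot z\|\le\frac32\|T(z)\|^2/\varepsilon$, so the length is at most $3DR$. This gives the middle row of the table.

## 4. Lower Bounds for First-Order Systems

A method for (1) must in particular handle the case without constraints. We identify $\mathbb R^2$ with $\mathbb C$ and use mappings of the form
$$T(z)=F(z)=\frac L2(I-U)z,\tag{13}$$
where $U$ multiplies each complex coordinate by a number $e^{i\varphi}$ with $0<\varphi<\pi$. We call $\varphi$ the *frequency* of that coordinate.

The mapping (13) is monotone and $L$-Lipschitz, and its only zero is $z^*=0$. It multiplies the modulus of a coordinate by $L\sin(\varphi/2)$. Induction on the steps of the controlled process shows that
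$$\mathcal K_k(z)\subseteq\{Q(U)z\mid Q\in\mathcal P\}.\tag{14}$$

The next lemma says that a slow coordinate cannot shrink until the trajectory has either turned many times or made a long excursion.

**Lemma 3.** *Let $z$ be a first-order trajectory with $k$ evaluations for (13) on $[0,\bar t]$, in finite dimension or in $\ell^2$. Let $0<\Theta\le1/(2k)$ and $A,a>0$. Suppose that*

1. *there are coordinates $z_1,\dots,z_k$ of frequencies $\varphi_1,\dots,\varphi_k$ with $|z_l(0)|=A\sqrt{\gamma_l}$;*
2. *there is a coordinate $\xi$ of frequency $\Theta$ with $|\xi(0)|=a$;*
3. *some coordinate $\zeta$ of frequency at most $\Theta$ satisfies $|\zeta(\bar t)|<e^{-1/2}|\zeta(0)|$.*

*Then there is $t_1\le\bar t$ such that $z_1,\dots,z_k$ do not vanish on $[0,t_1]$ and*
$$\sum_l\gamma_l\left|\ln\frac{|z_l(t_1)|}{|z_l(0)|}\right|=\frac1{2k^2\Theta^2},\qquad\int_0^{t_1}\|\dot z\|\,dt\ge\frac{\min\{A,a\}}{10k\Theta}.\tag{15}$$

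*Proof.* Consider the finitely many coordinates $z_1,\dots,z_k,\xi,\zeta$. As long as none of them vanishes, they have locally absolutely continuous complex logarithms. By (3) and (14), the vector of their logarithmic derivatives lies almost everywhere in a fixed real linear space, namely the space of vectors $(Q(e^{i\varphi}))_\varphi$ with $Q\in\mathcal P$. Its integral lies in the same space.

Hence there is $Q_t\in\mathcal P$, with $Q_0=0$, such that each of these coordinates equals its initial value times
$$\exp Q_t(e^{i\varphi}),\tag{16}$$
where $\varphi$ is its frequency. The values at $e^{i\varphi_1},\dots,e^{i\varphi_k}$ determine an element of $\mathcal P$, by (4). Thus $Q_t$ is locally absolutely continuous in $t$.

Put $\rho_t(\varphi)=\operatorname{Re}Q_t(e^{i\varphi})$ and $b_0=1/(2k^2\Theta^2)$. While $b(\rho_t)\le b_0$, inequality (4) bounds $\rho_t$ uniformly, so none of our coordinates can reach zero. It also gives $|\rho_t(\psi)|\le\frac12$ for $\psi\le\Theta$. By the third assumption, there is therefore a first time $t_1\le\bar t$ with $b(\rho_{t_1})=b_0$. This is the equality in (15).

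Let $\ell$ be the length on $[0,t_1]$, and write $Q=Q_{t_1}$ and $\rho=\rho_{t_1}$. If $\ell>Ab_0/4$, then $\ell>A/(4k\Theta)$ because $k\Theta\le\frac12$, and we are done.

Suppose that $\ell\le Ab_0/4$. Every complex number $w$ satisfies $\max\{\operatorname{Re}w,0\}\le|e^w-1|$. By (16) and the Cauchy–Schwarz inequality,
$$\sum_l\gamma_l\max\{\rho(\varphi_l),0\}\le\Big(\sum_l\gamma_l\big|e^{Q(e^{i\varphi_l})}-1\big|^2\Big)^{1/2}\le\frac{\|z(t_1)-z(0)\|}A\le\frac{b_0}4.$$
It follows that
$$-M(\rho)=b_0-2\sum_l\gamma_l\max\{\rho(\varphi_l),0\}\ge\frac{b_0}2.$$
Now apply (5), using $\sin\Theta\ge0.95\,\Theta$ and $k\Theta\le\frac12$:
$$\operatorname{Im}Q(e^{i\Theta})\ge k\Theta b_0\Big(\frac{0.95}2-\frac18\Big)=\frac{0.175}{k\Theta}.$$
The left-hand side is the total change of the argument of $\xi$ on $[0,t_1]$. On this interval $|\xi|\ge e^{-1/2}a\ge0.6a$. Consequently, $\ell\ge0.105\,a/(k\Theta)$. □

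We can now prove the main result. It allows the system to return any point of its controlled process, and not only the point of the trajectory.

**Theorem 2.** *Let $k\ge1$ and $R=LD/\varepsilon\ge40k^{5/2}$. There are a linear monotone $L$-Lipschitz mapping $F$ on $\mathbb R^{4k}$, with unique zero $z^*$, and a point $z_0$ with $\|z_0-z^*\|=D$, having the following property.*

*Let $z$ be any first-order trajectory with $k$ evaluations on $[0,\bar t]$ that starts at $z_0$. Suppose that $\|F(y)\|\le\varepsilon$ for some $y\in z(\bar t)+\mathcal K_k(z(\bar t))$. Then*
$$\int_0^{\bar t}\|\dot z\|\,dt\ge\frac{DR}{300k^3}.\tag{17}$$
*Suppose in addition that $\dot z=V(t,z)$, where $V(t,w)\in\mathcal K_k(w)$ for all $w$, and that $V(t,\cdot)$ is $\Lambda(t)$-Lipschitz on the closed ball $B(z^*,\|z(t)-z^*\|)$, with $\Lambda$ measurable. Then*
$$\int_0^{\bar t}\Lambda(t)\,dt\ge\frac{R^2}{800k^5}.\tag{18}$$

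*Proof.* Put $\theta=20\sqrt k/R$ and $\Theta=k\theta$, so that $\Theta\le1/(2k)$. Take (13) on $\mathbb C^{2k}$ with frequencies
$$\varphi_1,\dots,\varphi_k,\qquad\theta,2\theta,\dots,k\theta.$$
Let the first $k$ coordinates of $z_0$ be $A\sqrt{\gamma_l}$ with $A=D/\sqrt2$. Let each of the last $k$ be $a=D/\sqrt{2k}$. Then $\|z_0\|=D$.

We first show that one of the last $k$ coordinates must have shrunk. By (14), $y=p(U)z(\bar t)$ for a real polynomial $p$ of degree at most $k$ with $p(1)=1$. Interpolate $p$ at the $2k$ points $e^{\pm ij\theta}$, $1\le j\le k$, and evaluate at $1$. With $\sigma_r=\sin(r\theta/2)$, the Lagrange coefficient of $e^{\pm ij\theta}$ has modulus
$$\frac{\sigma_{k-j+1}\cdots\sigma_k}{\sigma_{k+1}\cdots\sigma_{k+j}}\le1,$$
because $\sigma_r$ increases for $r\le2k$. Thus $1\le2\sum_j|p(e^{ij\theta})|$. Since $\sum_j j^{-2}\le\pi^2/6$, the Cauchy–Schwarz inequality yields
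$$\sum_{j=1}^kj^2|p(e^{ij\theta})|^2\ge\frac3{2\pi^2}.$$

Suppose that the last $k$ coordinates of $z(\bar t)$ all have modulus at least $e^{-1/2}a$. Using $\sin(j\theta/2)\ge j\theta/\pi$, we get
$$\|F(y)\|\ge\frac{L\theta}\pi\,e^{-1/2}a\,\sqrt{\frac3{2\pi^2}}>\frac{LD\theta}{20\sqrt k}=\varepsilon,$$
a contradiction. Hence Lemma 3 applies, and the length is at least
$$\frac a{10k\Theta}=\frac{DR}{200\sqrt2\,k^3}.$$
This proves (17).

For (18), let $w$ be obtained from $z(t)$ by replacing the coordinate $z_l(t)$ with zero. By (14), the $l$th coordinate of $V(t,w)$ is zero. Since $\|w\|\le\|z(t)\|$,
$$|\dot z_l(t)|\le\|V(t,z(t))-V(t,w)\|\le\Lambda(t)\,|z_l(t)|.$$
Each logarithm in (15) therefore has modulus at most $\int_0^{\bar t}\Lambda\,dt$. As $\sum_l\gamma_l=1$, this integral is at least $1/(2k^2\Theta^2)=R^2/(800k^5)$. □

By Remark 2, the orders of (17) and (18) in $R$ are exact for every fixed $k\ge2$.

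We turn to one-step iterations $z^{j+1}=\Phi(z^j)$. Here polynomials are multiplied rather than added, their degree grows, and Lemma 3 does not apply. For a linear mapping $F$ with unique zero $0$, we assume the following.

- **(A1)** $\Phi(z)\in z+\mathcal K_k(z)$.
- **(A2)** $\Phi$ is continuous at every $z\ne0$.
- **(A3)** $\Phi(cOz)=cO\Phi(z)$ for all $c>0$ and all orthogonal $O$ that commute with $F$.

Condition (A3) holds whenever the coefficients depend only on $L$ and on ratios of inner products of the computed values. The conditions admit extragradient steps, Runge–Kutta steps, and steps whose length minimizes the residual. No bound on the step length is imposed.

**Theorem 3.** *Let $k,N\ge1$. There is a linear monotone $L$-Lipschitz mapping $F$ on $\mathbb R^{2k+2}$, with unique zero $0$, such that every $\Phi$ satisfying (A1)–(A3) has a starting point with $\|z^0\|=D$ and*
$$\|F(z^j)\|\ge\frac{LD}{5k\sqrt N},\qquad j=0,\dots,N.$$

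*Proof.* Take (13) with frequencies $\varphi_0,\varphi_1,\dots,\varphi_k$, where $\varphi_0=\theta=1/(k\sqrt{2N})$. Diagonal unitary maps commute with $F$. By (A3), the moduli of the coordinates of $\Phi(z)$ therefore depend only on the vector $r$ of moduli of the coordinates of $z$. Denote them by $G(r)$.

The map $G$ is positively homogeneous and continuous on $\mathbb R^{k+1}_+\setminus\{0\}$. By (A1) and (14),
$$G_l(r)=|p(e^{i\varphi_l})|\,r_l\tag{19}$$
for a real polynomial $p$, depending on $r$, of degree at most $k$ with $p(1)=1$.

For $r>0$, put $h_l(r)=G_l(r)/r_l$. We claim that
$$\max_lh_l(r)\ge\nu_0:=\sqrt{1-k^2\theta^2}.\tag{20}$$
We may assume that $h_l(r)\le1$ for $l=1,\dots,k$. The even trigonometric polynomial $\rho(\varphi)=1-|p(e^{i\varphi})|^2$ vanishes at $0$ and then satisfies $b(\rho)\le1$. By (4), $\rho(\theta)\le k^2\theta^2$, which proves (20).

For small $\delta>0$, the map $h$ is continuous on the compact convex set
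$$\Delta_\delta=\Big\{r\ \Big|\ \sum_lr_l=1,\ r_l\ge\delta\text{ for all }l\Big\}.$$
A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [1, Corollary 2.2.5]. Hence there is $r^\delta\in\Delta_\delta$ with
$$\langle h(r^\delta),r-r^\delta\rangle\le0,\qquad\forall r\in\Delta_\delta.$$
This means that $h_l(r^\delta)=\max_ih_i(r^\delta)\ge\nu_0$ whenever $r_l^\delta>\delta$.

Let $r^\delta\to r^*$ along a sequence $\delta\to0$. By continuity of $G$, the ratios $G_l(r^*)/r_l^*$ with $r_l^*>0$ have a common value $\nu\ge\nu_0$. If $r_l^*=0$, then $G_l(r^*)=0$ by (19). Thus $G(r^*)=\nu r^*$.

Start from $z^0=Dr^*/\|r^*\|$. Then $\|z^j\|=\nu^jD$, and for $j\le N$ we have $\nu^{2j}\ge(1-\frac1{2N})^N\ge\frac12$. The smallest frequency is $\theta$, and $\sin(\theta/2)\ge0.48\,\theta$. Therefore
$$\|F(z^j)\|\ge\frac{0.48\,\theta LD}{\sqrt2}\ge\frac{LD}{5k\sqrt N}.\qquad\square$$

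The same arguments apply when $F$ is a gradient, the setting of [3]. In that case second-order systems attain $f-\min f=O(1/t^2)$ [17].

**Theorem 4.** *In each of the following statements, $f$ is a convex quadratic function on $\mathbb R^{k+1}$ with $L$-Lipschitz gradient $F$, unique minimizer $0$, and $f(0)=0$.*

1. *If $\varepsilon\le LD^2/110$, there are such an $f$ and a point $z_0$ with $\|z_0\|=D$ for which every system $\dot z=V(t,z)$ as in Theorem 2 needs $\int_0^{\bar t}\Lambda\,dt\ge LD^2/(220k^2\varepsilon)$ to reach $f(z(\bar t))\le\varepsilon$.*
2. *For $N\ge1$, there is such an $f$ for which every $\Phi$ satisfying (A1)–(A3) has a starting point with $\|z^0\|=D$ and $f(z^j)\ge LD^2/(140k^2N)$ for all $j\le N$.*

*Proof.* Let the Hessian be diagonal with entries $\lambda(\varphi)=L\sin^2(\varphi/2)$, where $\varphi=\theta,\varphi_1,\dots,\varphi_k$. A polynomial of degree at most $k$ in $\lambda(\varphi)$ without constant term is an even trigonometric polynomial of degree at most $k$ that vanishes at $0$. Hence (4) applies to it.

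(1) Take $\theta^2=110\varepsilon/(LD^2)$. Give the coordinate of frequency $\theta$ the initial value $D/\sqrt2$, and give the others nonzero initial values so that $\|z_0\|=D$. We may assume that $I=\int_0^{\bar t}\Lambda\,dt$ is finite.

As in Theorem 2, $|\dot z_l|\le\Lambda|z_l|$, so no coordinate vanishes. As in (16), the coordinates at time $\bar t$ are their initial values times $e^{\rho(\varphi)}$, and $b(\rho)\le I$. If $I<1/(2k^2\theta^2)$, then (4) gives $|\rho(\theta)|<\frac12$. In that case
$$f(z(\bar t))\ge\frac{LD^2\theta^2}{4e\pi^2}>\varepsilon.$$

(2) Take $\theta^2=1/(8k^2N)$, and repeat the proof of Theorem 3 with sign changes in place of diagonal unitary maps. Now $p(0)=1$. If $|p(\lambda(\varphi_l))|\le1$ for $l\ge1$, then $\rho=1-p\circ\lambda$ satisfies $b(\rho)\le2$. Hence (20) holds with $\nu_0=1-2k^2\theta^2=1-\frac1{4N}$.

The resulting orbit satisfies $\|z^j\|^2\ge D^2/2$ for $j\le N$. Thus
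$$f(z^j)\ge\tfrac14LD^2\sin^2(\theta/2)\ge\frac{LD^2}{140k^2N}.\qquad\square$$

## 5. Examples

**Example 1.** A second derivative does not by itself give the improvement of Theorem 1. Consider the system of [6] without constraints, with fixed parameters $\mu,\beta,\alpha$ and with $\alpha F(x)=i\omega x$ on $\mathbb C$. It becomes
$$\mu\ddot x+\beta\dot x+(i\omega+\omega^2)x=0.$$
As $\omega\to0$, one characteristic root is
$$-\frac{i\omega}\beta-\Big(1-\frac\mu{\beta^2}\Big)\frac{\omega^2}\beta+O(\omega^3).$$
For $\mu<\beta^2$, the corresponding solution needs time of order $\omega^{-2}$ and length of order $|x(0)|/\omega$ to halve its residual. These are the orders of a first-order system. For fixed $\beta$, increasing $\mu$ only reduces the leading decay rate.

**Example 2.** There is a single problem in $\ell^2$ on which every convergent first-order trajectory, for every finite $k$, has infinite length, while (7) converges with finite length.

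Take (13) with the following coordinates and initial point.

- For each $k\ge1$, include $k$ coordinates with the frequencies $\varphi_l$ and the initial values $2^{-k}\sqrt{\gamma_l}$ that belong to this $k$.
- For each $j\ge1$, include one coordinate with frequency $4^{-j}$ and initial value $2^{-j}$.

Suppose that a first-order trajectory with $k$ evaluations converges to the solution. For large $j$, Lemma 3 applies with $\Theta=4^{-j}$, $A=2^{-k}$, and $a=2^{-j}$. The length is thus at least $2^j/(10k)$ for all large $j$, so it is infinite.

System (8) acts on each coordinate separately. Consider a coordinate with initial modulus $a$, on which $F$ acts as multiplication by $\lambda$. By (9), $|\bar z|\le16a/(|\lambda|s)$. Integrating $\frac d{dt}(s^2z)=2s\bar z$ and using $|\lambda|\le L$ gives $|z|\le32a/(|\lambda|s)$. Together with (10), this yields
$$|e|\le\min\Big\{2a,\ \frac{48a}{|\lambda|s}\Big\}.$$
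By (12), the total length contributed by this coordinate is at most
$$a\Big(17+16\ln\frac{24L}{|\lambda|}\Big).$$
Since $|\lambda|\ge L\varphi/\pi$, the $k$th block contributes $O(2^{-k}\sqrt k\,\ln(k+1))$, and the $j$th slow coordinate contributes $O(j2^{-j})$. The sum is finite. Every coordinate tends to zero, so the trajectory converges to the solution.

## 6. Conclusions

For systems built from a fixed number of explicit evaluations, the order of the differential equation changes what can be achieved on problem (1). In the worst case, first-order systems in the sense of Definition 1 need length of order $DR$ and Lipschitz integral of order $R^2$, whatever feedback they use. A second-order system reduces these costs to $O(D\sqrt{\ln R})$ and $O(R)$.

We do not claim that the powers of $k$ in Theorem 2 are optimal. Theorem 3 also leaves out iterations whose coefficients depend on the iteration number or are discontinuous. Linear problems cannot settle the first of these cases. Every real polynomial is a product of factors of degree at most two, so a schedule with $k=2$ can reproduce the output of any polynomial method on a linear problem. Whether such schedules can replace a second state vector on nonlinear monotone problems is not decided here.
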